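# Stability Analysis of Unbounded Trajectories on Manifolds: A Sharp Dini Condition on the Strain, with an Application to Observer Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the local exponential stability (LES) of a possibly unbounded trajectory of a time-varying system on a complete Riemannian manifold is decided by the complete lift. The answer is given in terms of the strain, the symmetric part of the covariant Jacobian. Suppose that the strain is bounded, and that the Ricci curvature and the conjugate radius are bounded below, near the trajectory. We prove that LES, exponential stability of the lift and local contraction are equivalent if the strain has a Dini modulus of continuity, uniformly in time. In dimension at least two, the equivalence fails for every modulus that is not Dini. If the strain has a uniformly bounded covariant derivative near the trajectory, the other bounds can all be dropped, and we obtain a radius of attraction that is optimal up to an absolute factor. The last result is applied to observers for Killing systems.

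## I. Introduction

Tracking, observer design and synchronization all lead to the stability of one solution $X(\cdot)$ of a time-varying system. In Euclidean space this is usually settled by Lyapunov's indirect method. The method applies when the nonlinear remainder is small uniformly in time [2], which is commonly ensured by bounds on the first two derivatives of the vector field [3], [4].

On a Riemannian manifold, the linearization is the *complete lift* of the system along $X$. Wu, Yi and Rantzer [1, Theorem 1] proved that LES of $X$ implies exponential stability of the lift, and gave the converse for *bounded* $X$. Their converse tacitly uses uniformity in time, and it fails without it (Remark 1). Two questions therefore arise: can boundedness be removed, and how much uniformity is needed?

Related work does not answer them. Contraction theory [5]–[7] imposes conditions on the lift along all solutions in a region. The Lyapunov results in [8], [9] concern equilibria. The closest noncompact theory known to us is Eldering's [10], which treats normally hyperbolic invariant manifolds. It assumes a positive injectivity radius, together with uniform bounds on the curvature, the vector field and their derivatives. Such bounds already fail for a rigid rotation of the sphere with unbounded angular velocity, although this motion changes no distances.

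We work instead with the *strain* $S=\frac12L_fg$, which vanishes for rigid motions. The paper makes three contributions.

- We prove that LES, exponential stability of the lift and local contraction are equivalent when the strain is bounded and uniformly Dini continuous near $X$, under lower bounds on the Ricci curvature and the conjugate radius (Theorems 1 and 2). Nothing is assumed about the range or speed of $X$, the skew part of the Jacobian, or the injectivity radius.

- We show that the Dini condition is exact in this class, on every complete manifold of dimension at least two. For any other modulus, the only lifts that guarantee LES are those passing the classical logarithmic norm test (Theorem 3).

- For uniformly Lipschitz strain, we prove the equivalence on every complete manifold, with no loss in the rate and with an explicit radius (Theorem 5). This rests on a criterion that also contains the bounded case of [1], with uniformity in time added (Theorem 4).

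The proof of Theorem 1 applies the rigidity estimate of Friesecke, James and Müller [11] to the flow, and sums over scales in the manner of Campanato and Spanne [12]. The counterexamples combine slowly twisting maps, familiar from John's work on rotation and strain [14], with steering by rotations in the spirit of Millionshchikov [15].

*Notation.* $(M,g)$ is a smooth, connected, complete Riemannian manifold of dimension $n$, with distance $d$, open balls $B_r(x)$ and Levi-Civita connection $\nabla$. The curvature is $R(Y,Z)=[\nabla_Y,\nabla_Z]-\nabla_{[Y,Z]}$. A curve $\gamma$ has length $\ell(\gamma)$ and parallel transport $P_\gamma$. We write $\mathbb B_r$ for the open ball about $0\in\mathbb R^n$, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $|\cdot|$ for the norm of a vector or the Frobenius norm of a matrix. The flow is $\phi(t;t_0,x)$, and $d\phi$ is its differential in $x$.

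## II. Local Exponential Stability Without Boundedness

### A. Preliminaries: Complete Lift and Strain

Consider the system
$$\dot x=f(x,t),\qquad x\in M,\quad t\ge0, \tag{1}$$
with $f$ smooth, and a solution $X:[0,\infty)\to M$. Forward completeness is not assumed. By [1, Section II-C], the complete lift along $X$ is
$$\frac{Dv}{dt}=\nabla_vf,\qquad v(t)\in T_{X(t)}M. \tag{2}$$
Its transition operator is $\Phi(t,t_0)=d\phi(t;t_0,X(t_0))$. In a parallel orthonormal frame along $X$ we write (2) as $\dot v=A(t)v$.

**Definition 1.** Let $K\ge1$ and $\lambda>0$. The lift is *exponentially stable* (ES) with constants $(K,\lambda)$ if $\|\Phi(t,t_0)\|\le Ke^{-\lambda(t-t_0)}$ for all $t\ge t_0\ge0$. The system is *contractive near $X$* with these constants if, for some $c>0$,
$$d(\phi(t;t_0,x_1),\phi(t;t_0,x_2))\le Ke^{-\lambda(t-t_0)}d(x_1,x_2) \tag{3}$$
for all $t\ge t_0\ge0$ and $x_1,x_2\in B_c(X(t_0))$. The solution $X$ is *LES* if this holds with $x_2=X(t_0)$. Existence of the solutions in (3) is part of the requirement.

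Contraction implies LES. Differentiating (3) at $x_1=X(t_0)$ shows that LES implies ES with the same constants, which is the first half of [1, Theorem 1]. Only the reverse implications need proof.

**Remark 1.** The forward complete scalar system $\dot x=x\,(tx^2-1)/(tx^2+1)$ has the bounded solution $X=0$, with lift $\dot v=-v$. If $x(t_0)\ge\sqrt{3/t_0}$, then $\dot x\ge x/2$ for all $t\ge t_0$. Hence $X$ is not LES. The converse in [1] must thus be read with a uniformity assumption. That assumption enters the proof of [1, Proposition 1], where a Lipschitz constant is taken independent of $t$.

The strain is the symmetric part of $v\mapsto\nabla_vf$, viewed as an operator or as a bilinear form. Along any solution of (1), a solution $v$ of the lift satisfies
$$\frac{d}{dt}|v|^2=2S(v,v). \tag{4}$$

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$. Given $\rho>0$, the strain *has modulus $\omega$ near $X$* if
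$$\|P_\gamma^{-1}S(\gamma(1),t)P_\gamma-S(\gamma(0),t)\|\le\omega(\ell(\gamma)) \tag{5}$$
for all $t\ge0$ and all geodesics $\gamma:[0,1]\to B_\rho(X(t))$ of length less than $\rho$. It *has modulus $\omega$ at $X$* if (5) is required only when $\gamma(0)=X(t)$.

By concavity, $\omega(r)/r$ is nonincreasing. Two elementary facts will be used repeatedly. Let $\gamma:[0,\delta]\to M$ be a minimizing unit speed geodesic from $X(t_0)$ to $x$, and put
$$q(s,t)=\phi(t;t_0,\gamma(s)),\qquad q'=\partial_sq,\qquad \ell(t)=\ell(q(\cdot,t)). \tag{6}$$

- **(F1)** Let $\delta\le r'<r$. Suppose that $\ell(t)\le r'$ whenever $q$ is defined and $\ell<r$ on $[t_0,t]$. Then $q$ is defined, and $\ell\le r'$, on the whole time interval considered. Indeed, $\ell$ is continuous, and by completeness $q$ stays in a compact set on bounded time intervals.

- **(F2)** If $\|d\phi(t;t_0,x)\|\le Ke^{-\lambda(t-t_0)}$ on $B_{2c}(X(t_0))$, then (3) holds. Indeed, a minimizing geodesic between two points of $B_c(X(t_0))$ lies in $B_{2c}(X(t_0))$.

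### B. Theory: LES and Dini Strain

**Assumption 1.** There are $\rho,\kappa,b>0$ such that, for every $t\ge0$:

(a) $\operatorname{Ric}\ge-\kappa g$ on $B_\rho(X(t))$, and no geodesic of length at most $\rho$ in this ball contains a pair of conjugate points;

(b) $\|S(X(t),t)\|\le b$.

Part (a) holds for small $\rho$ if the sectional curvature is bounded within a fixed distance of $X$. In particular, it is automatic for bounded $X$.

**Theorem 1.** *Let Assumption 1 hold, and let the strain have a Dini modulus $\omega$ at $X$. Then $X$ is LES if and only if the lift is ES. If the lift has constants $(K,\lambda)$, then $X$ is LES with any constants $K'>K$ and $0<\lambda'<\lambda$. The radius $c$ depends only on these four constants and on $n,\rho,\kappa,b,\omega$.*

The hypotheses do not make $\nabla f$ uniformly continuous, as the fast rotation of the sphere shows. We therefore estimate the flow directly.

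**Proposition 1.** *Under the hypotheses of Theorem 1, let $T,\varepsilon>0$, and put $b'=b+\omega(\rho)$ and $\Lambda=4e^{b'T}$. There is $r_*>0$, depending only on $T,\varepsilon,n,\rho,\kappa,b,\omega$, with the following property. For $0\le t_0\le t\le t_0+T$ there is a $\Lambda$-Lipschitz map $F_t:\{y\in T_{X(t_0)}M:|y|<r_*\}\to T_{X(t)}M$ such that*
$$\exp_{X(t)}F_t(y)=\phi(t;t_0,\exp_{X(t_0)}y),\qquad |F_t(y)-\Phi(t,t_0)y|\le\varepsilon|y|. \tag{7}$$
*The hypotheses are needed only on $[t_0,t_0+T]$.*

*Proof.* Constants $C$ depend only on $T,n,\rho,\kappa,b,\omega$. The function $\nu(r)=\omega(r)+\sqrt r$ is a Dini modulus, and $\nu(\Lambda r)\le\Lambda\nu(r)$. For a vector or matrix function $Z$, let $(Z)_r$ be its mean over $\mathbb B_r$, and define the seminorm
$$[Z]_r=\big(|Z-(Z)_r|^2\big)_r^{1/2}=\min_{Z_0\text{ constant}}\big(|Z-Z_0|^2\big)_r^{1/2}. \tag{8}$$

*Step 1: exponential maps.* Identify each $T_{X(t)}M$ isometrically with $\mathbb R^n$ and put $\chi_t=\exp_{X(t)}$. By Lemma 2 in the Appendix,
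$$\|P^{-1}d\chi_t(y)-I\|\le C\sqrt{|y|},\qquad |y|\le\rho/4, \tag{9}$$
where $P$ is parallel transport along the radial geodesic. So there is $a\in(0,\rho/4]$, depending only on $n,\rho,\kappa$, such that the singular values of $d\chi_t$ lie in $[1/2,2]$ on $\mathbb B_a$. We do not need $\chi_t$ to be injective. By (5), (9) and Assumption 1(b), the matrices $G_t=\chi_t^*g$ and $\Sigma_t=\chi_t^*S(\cdot,t)$ satisfy
$$|G_t(y)-I|+|\Sigma_t(y)-\Sigma_t(0)|\le C\nu(|y|),\qquad y\in\mathbb B_a. \tag{10}$$

*Step 2: the map $F_t$.* We have $\|S\|\le b'$ on $B_\rho(X(t))$. By (4) and (F1), a solution starting within $\rho e^{-b'T}$ of $X(t_0)$ exists and stays in $B_\rho(X(t))$ until time $t_0+T$. Along it, the singular values of $d\phi$ lie in $[e^{-b'T},e^{b'T}]$.

Put $r_0=a/(2\Lambda)$ and $\psi_t=\phi(t;t_0,\chi_{t_0}(\cdot))$. Then $\|d\psi_t\|\le\Lambda/2$ on $\mathbb B_{r_0}$. Lemma 3 gives a smooth map $F_t:\mathbb B_{r_0}\to\mathbb B_a$ with $\chi_t\circ F_t=\psi_t$ and $F_t(0)=0$. The singular values of $DF_t$ lie in $[\Lambda^{-1},\Lambda]$, and $DF_t(0)=\Phi(t,t_0)$.

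*Step 3: oscillation of $DF_t$.* Let $Q_t=\psi_t^*g$. By (4),
$$Q_t=DF_t^\top\,(G_t\circ F_t)\,DF_t,\qquad \partial_tQ_t=2\,DF_t^\top\,(\Sigma_t\circ F_t)\,DF_t.$$
Hence (10) gives, on $\mathbb B_r$ with $r\le r_0$,
$$|Q_t-DF_t^\top DF_t|+|\partial_tQ_t-2DF_t^\top\Sigma_t(0)DF_t|\le C\nu(r). \tag{11}$$

Define $m(t)=\sup_{0<r\le r_0}[Q_t]_r/\nu(r)$. This function is lower semicontinuous. It is also bounded, because $Q$ is smooth on $\overline{\mathbb B}_{r_0}\times[t_0,t_0+T]$ and $\nu(r)\ge\sqrt r$. We claim that
$$[DF_t]_r\le C(1+m(t))\,\nu(r),\qquad 0<r\le r_0. \tag{12}$$
For $r\le r_0/\Lambda^2$, Lemma 4 and (11) give $[DF_t]_r\le C([Q_t]_{\Lambda^2r}+\nu(\Lambda^2r))$, which implies (12). For larger $r$, it suffices that $\|DF_t\|\le\Lambda$ and $\nu(r)\ge\sqrt{r_0}/\Lambda$.

The map $Z\mapsto Z^\top\Sigma_t(0)Z$ is $2b\Lambda$-Lipschitz on $\{\|Z\|\le\Lambda\}$. Thus (11) and (12) yield $[\partial_tQ_t]_r\le C(1+m(t))\nu(r)$. Since $Q_{t_0}=G_{t_0}$, we also have $m(t_0)\le C$. By Minkowski's inequality,
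$$m(t)\le C+C\int_{t_0}^t(1+m(\tau))\,d\tau.$$
Gronwall's inequality gives $m\le C$, and therefore $[DF_t]_r\le C\nu(r)$.

*Step 4: summation over scales.* We have $|(DF_t)_{r/2}-(DF_t)_r|\le2^{n/2}[DF_t]_r$, and $(DF_t)_r\to\Phi(t,t_0)$ as $r\to0$. Consequently
$$\big(|DF_t-\Phi(t,t_0)|^2\big)_r^{1/2}\le C\nu^*(r),\qquad \nu^*(r):=\sum_{j\ge0}\nu(2^{-j}r).$$
The Dini condition gives $\nu^*(r)\to0$ as $r\to0$.

The map $u(y)=F_t(y)-\Phi(t,t_0)y$ is $2\Lambda$-Lipschitz, and Poincaré's inequality gives $[u]_r\le Cr\nu^*(r)$. Let $0<r=2|y|\le r_0$ and $0<\sigma<1/2$. For $z\in\{0,y\}$, averaging over the ball of radius $\sigma r$ about $z$ gives
$$|u(z)-(u)_r|\le2\Lambda\sigma r+\sigma^{-n/2}[u]_r.$$
Since $u(0)=0$, it follows that $|u(y)|\le C\big(\sigma+\sigma^{-n/2}\nu^*(2|y|)\big)|y|$. Choosing first $\sigma$ and then $r_*$ proves (7). ∎

*Proof of Theorem 1.* Let the lift have constants $(K,\lambda)$. Choose $T$ with $K'e^{-\lambda T}\le e^{-\lambda'T}$, and put $\varepsilon=(K'-K)e^{-\lambda T}$. Write $x\in B_{r_*}(X(t_0))$ as $\exp_{X(t_0)}y$ with $|y|=d(x,X(t_0))$. By (7),
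$$d(\phi(t;t_0,x),X(t))\le|F_t(y)|\le K'e^{-\lambda(t-t_0)}d(x,X(t_0)),\qquad t_0\le t\le t_0+T.$$
After time $T$ the distance has been multiplied by at most $e^{-\lambda'T}<1$. The estimate can therefore be iterated, which gives LES with constants $(K',\lambda')$ and $c=r_*$. ∎

### C. Contraction Near the Trajectory

**Theorem 2.** *Let Assumption 1 hold, and let the strain have a Dini modulus near $X$. Then ES of the lift, LES of $X$ and contraction near $X$ are equivalent. If the lift has constants $(K,\lambda)$, contraction holds with any $K'>K$ and $0<\lambda'<\lambda$.*

*Proof.* Let the lift be ES, and take $T$ as in the proof of Theorem 1. Write $x=\exp_{X(t_0)}y$ with $|y|=\delta=d(x,X(t_0))>0$, and put $x(t)=\phi(t;t_0,x)$. We claim that
$$\|d\phi(t;t_0,x)\|\le\|\Phi(t,t_0)\|+o(1),\qquad t_0\le t\le t_0+T. \tag{13}$$
Here and below, $o$ and $O$ refer to $\delta\to0$ and are uniform in $t_0,t,x$.

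By (4) and (F1), $d(x(t),X(t))\le e^{b'T}\delta$ for small $\delta$. Thus $x(\cdot)$ satisfies the hypotheses of Proposition 1 on $[t_0,t_0+T]$, with $\rho/2$ and $b'$ in place of $\rho$ and $b$. Let $F$ and $F^x$ be the maps (7) for $X$ and for $x(\cdot)$.

Lemma 3 provides a map $\alpha_0$ on $\{v\in T_xM:|v|<2\delta\}$ and a map $\alpha_1$ on the ball of radius $8\Lambda\delta$ about $F(y)$, such that
$$\exp_{X(t_0)}\circ\,\alpha_0=\exp_x,\quad\alpha_0(0)=y,\qquad \exp_{x(t)}\circ\,\alpha_1=\exp_{X(t)},\quad\alpha_1(F(y))=0.$$
Their domains and images lie within $O(\delta)$ of the origin. By (9), both maps are $(1+o(1))$-Lipschitz.

The maps $F^x$ and $\alpha_1\circ F\circ\alpha_0$ send $0$ to $0$, and agree after composition with $\exp_{x(t)}$. They are equal by the uniqueness in Lemma 3. For $|v|=\delta$, two applications of (7) now give
$$|d\phi(t;t_0,x)v|\le(1+o(1))\,|F(\alpha_0(v))-F(y)|+o(\delta)\le\|\Phi(t,t_0)\|\,\delta+o(\delta).$$
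This proves (13).

Hence, for small $c$, we have $\|d\phi(t;t_0,x)\|\le K'e^{-\lambda(t-t_0)}$ whenever $x\in B_c(X(t_0))$ and $0\le t-t_0\le T$. By Theorem 1, solutions starting in $B_{c/K'}(X(t_0))$ remain in $B_c(X(t))$. For them the chain rule gives $\|d\phi\|\le K'e^{-\lambda'(t-t_0)}$ for all $t\ge t_0$, and (F2) completes the proof. ∎

### D. Necessity of the Dini Condition

Let $\mu(t)$ be the largest eigenvalue of $S(X(t),t)$. The classical logarithmic norm test [2] asks for $K\ge1$ and $\lambda>0$ such that
$$\int_{t_0}^t\mu(\tau)\,d\tau\le\log K-\lambda(t-t_0),\qquad t\ge t_0\ge0. \tag{14}$$
For $n\ge2$ this is strictly stronger than ES. For example,
$$A_0=\begin{pmatrix}-1&4\\0&-1\end{pmatrix}$$
is Hurwitz and has $\mu=1$. Part (i) below is the standard contraction argument [5], [6]. Part (ii) shows that, without the Dini condition, no weaker test on the lift suffices.

**Theorem 3.** *Let $n\ge2$, let Assumption 1(b) hold, and let $\omega$ be a modulus that is not Dini.*

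*(i) If (14) holds and the strain has modulus $\omega$ at $X$, then (1) is contractive near $X$.*

*(ii) If (14) fails, there is a smooth field $h(x,t)$ such that $X$ is not LES for $\dot x=f+h$. The field $h$ vanishes on a neighborhood of the graph of $X$, and its strain has modulus $\omega$ near $X$. In particular, $f$ and $f+h$ have the same lift along $X$.*

*Proof.* (i) Choose $r<\rho$ with $\omega(r)<\lambda$. On $B_r(X(t))$ we have $S\le(\mu(t)+\omega(r))g$. Now apply (4), (F1) and (F2).

(ii) *Step 1: time intervals.* Suppose that, for some integer $k\ge1$, we had $\int_s^{s+k}\mu<-1$ for all large $s$. Since $\mu\le b$, this would give (14) with $\lambda=1/k$. Hence there are intervals $I_k=[s_k,s_k+k]$, with $s_{k+1}>s_k+k$, such that $\int_{I_k}\mu\ge-1$. We set $h=0$ outside these intervals and construct it on each $I_k$ separately.

*Step 2: a rotation that prevents decay.* Choose a smooth unit vector $u(t)\in\mathbb R^n$ with $\int_{I_k}\langle Au,u\rangle\ge-2$. To do so, take a leading eigenvector of $A+A^\top$ on each piece of a fine partition, and join these vectors on very short intervals. This is possible because the unit sphere is connected. Put
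$$p=\dot u-Au+\langle Au,u\rangle u,\qquad\Omega_0=pu^\top-up^\top.$$
Then $p\perp u$ and $\Omega_0u=p$. So $u(t)\exp\int_{s_k}^t\langle Au,u\rangle$ solves $\dot v=(A+\Omega_0)v$.

Multiply $\Omega_0$ by a smooth cutoff that is supported in the interior of $I_k$ and sufficiently close to $1$ in $L^1$. We obtain a skew matrix $\Omega(t)$ and a solution of $\dot v=(A+\Omega)v$ with $|v(s_k)|=1$ and $|v(s_k+k)|\ge e^{-3}$. Fix an integer $N$ with $e^{1-N}\le|v|\le e^{N-1}$ on $I_k$.

Use normal coordinates $y$ centered at $X(t)$, built from the parallel frame. By compactness they are valid on a fixed ball for $t\in I_k$, and $r=|y|$ is the distance to $X(t)$. In these coordinates (1) reads $\dot y=A(t)y+O(|y|^2)$. Add the field $W=\Omega(t)y$. The solution starting from $\delta v(s_k)$ is then $y(t)=\delta v(t)+O(\delta^2)$. For all sufficiently small $\delta>0$, it satisfies
$$e^{-N}\delta\le|y(t)|\le e^N\delta\ \text{ on }I_k,\qquad|y(s_k+k)|\ge e^{-4}\delta. \tag{15}$$

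*Step 3: a slow cutoff.* Let $h=\beta(\log r)W$, where $0\le\beta\le1$. Its strain is
$$S^h=\tfrac12\beta L_Wg+\tfrac12\big(d\beta\otimes W^\flat+W^\flat\otimes d\beta\big).$$
Since $\Omega$ is skew and $g=I+O(r^2)$ in normal coordinates, $L_Wg=O(r^2)$ and $\nabla L_Wg=O(r)$. Therefore
$$\|S^h\|+r\|\nabla S^h\|\le C_k\big(r^2+|\beta'(\log r)|+|\beta''(\log r)|\big), \tag{16}$$
with $C_k$ independent of $\beta$.

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\epsilon>0$ and let $j_0$ be a positive integer. Since $\omega$ is not Dini, $\sum_j\omega(e^{-j})=\infty$. We can therefore choose numbers $c_j$ with $|c_j|\le\epsilon\,\omega(e^{-j})$, vanishing outside two finite blocks, as follows:

- on the block $j_0\le j\le j_1$ they are nonpositive and sum to $-1$;
- on the block $j_1+2N<j\le j_2$ they are nonnegative and sum to $1$.

Put
$$\beta(\sigma)=\sum_jc_j\zeta(\sigma+j),\qquad\delta=e^{-j_1-N}. \tag{17}$$
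Then $0\le\beta\le1$, its support lies in $[-j_2,1-j_0]$, and $\beta(\log r)=1$ for $e^{-N}\delta\le r\le e^N\delta$. Only the $j$th term varies on $[-j,1-j]$, so $|\beta'(\sigma)|+|\beta''(\sigma)|\le C\epsilon\,\omega(e^\sigma)$. Also, $\omega(r)\ge\omega(1)r$ for $r\le1$. Taking $\epsilon$ small and $j_0$ large, we obtain a smooth $h$ supported in the chart, with $\delta<1/k$, with (15) valid, and with
$$\|S^h\|+r\|\nabla S^h\|\le\omega(r)/4,\qquad r=d(\cdot,X(t)). \tag{18}$$

*Step 4: conclusion.* Consider any curve of length $\ell>0$. If it meets $B_\ell(X(t))$, both endpoints lie within $2\ell$ of $X(t)$. By (18), the left side of (5) for $S^h$ is then at most $\omega(2\ell)/2\le\omega(\ell)$. Otherwise $\|\nabla S^h\|\le\omega(\ell)/(4\ell)$ along the curve, and (5) follows by integration.

Finally, $h=W$ along the solution in (15), so that solution solves $\dot x=f+h$. It starts within $1/k$ of $X(s_k)$. LES would thus force $e^{-4}\le Ke^{-\lambda k}$ for all large $k$, which is impossible. ∎

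**Corollary 1.** *Let $n\ge2$ and let $\omega$ be a modulus. Consider all systems on $M$ and solutions $X$ that satisfy Assumption 1 and whose strain has a constant multiple of $\omega$ as modulus near $X$. In this class, ES of the lift always implies LES if and only if $\omega$ is Dini.*

*Proof.* Sufficiency is Theorem 1. For necessity, take a compactly supported autonomous field that equals $\operatorname{diag}(A_0,-I)\,y$ in normal coordinates near a point, and let $X$ be that point. The lift is ES and violates (14). The strain is Lipschitz, so it has modulus $C\omega$ near $X$. Apply Theorem 3(ii). ∎

**Remark 2.** The failure can be outright instability. On $\mathbb R^2$ consider
$$\dot x=A_0x+\beta(\log|x|,t)\,\Omega x,\qquad\Omega=\begin{pmatrix}0&-2\\2&0\end{pmatrix},\qquad\beta(\sigma,t)=\sum_{k\ge0}\vartheta_k(t)\beta_k(\sigma).$$
Here $\{\vartheta_k\}$ is a smooth partition of unity with $\vartheta_k$ supported in $(k-1,k+1)$. Each $\beta_k$ has the form (17), with a single nonnegative block of sum $1$ contained in $\{j>k^2\}$. Estimate (16) holds with an absolute constant and without the term $r^2$. So the Jacobian is bounded, and the strain has the given non-Dini modulus when $\epsilon$ is small.

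Every solution satisfies $|x(t)|\ge e^{-3t}|x(0)|$, while $\beta=1$ for $t\ge1$ and $|x|\ge e^{-(t-1)^2}$. Hence each nonzero solution eventually obeys $\dot x=(A_0+\Omega)x$, whose eigenvalues are $1$ and $-3$. A bounded solution must lie on the stable line at some integer time. Thus almost every initial state gives an unbounded solution, although the lift at $0$ is the Hurwitz system $\dot v=A_0v$.

### E. A Form Free of Geometric Assumptions

We now drop Assumption 1. Let $\gamma:[0,a]\to M$ be a smooth curve with $\gamma(0)=X(t)$, and let $P_s$ be parallel transport along $\gamma|_{[0,s]}$. Define an operator on $T_{X(t)}M$ by
$$E_t(\gamma)=P_a^{-1}(\nabla f)_{\gamma(a)}P_a-(\nabla f)_{X(t)}+\int_0^aP_s^{-1}R(f,\gamma')P_s\,ds. \tag{19}$$
The next lemma rests on the standard formula for the variation of a parallel frame, used for example in [17].

**Lemma 1.** *Let $q$ be as in (6). Extend the parallel frame along $X$ to a frame $e(s,t):\mathbb R^n\to T_{q(s,t)}M$ by parallel transport in $s$. If $v=eu$ solves the lift along $q(s,\cdot)$, then*
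$$\dot u=(A(t)+E(s,t))u,$$
*where $E(s,t)$ is the matrix of $E_t(q(\cdot,t)|_{[0,s]})$.*

*Proof.* We have $De/ds=0$ and $\partial_tq=f$, so $\frac D{ds}\frac{De}{dt}=-R(f,q')e$. Since $De/dt=0$ at $s=0$,
$$e^{-1}\frac{De}{dt}=-\int_0^se^{-1}R(f,q')e\,d\sigma.$$
Substitute this into $e\dot u+(De/dt)u=\nabla_{eu}f$. ∎

If the lift has constants $(K,\lambda)$, variation of constants gives
$$|u(t)|\le Ke^{-\lambda(t-t_0)}|u(t_0)|+K\int_{t_0}^te^{-\lambda(t-\tau)}\|E(s,\tau)\|\,|u(\tau)|\,d\tau. \tag{20}$$
By Gronwall's inequality,
$$\|d\phi(t;t_0,\gamma(s))\|\le K\exp\Big(-\lambda(t-t_0)+K\int_{t_0}^t\|E(s,\tau)\|\,d\tau\Big). \tag{21}$$

**Theorem 4.** *Suppose that there are $\rho>0$ and a modulus $\omega$, not necessarily Dini, such that $\|E_t(\gamma)\|\le\omega(\ell(\gamma))$ for all $t\ge0$ and all smooth curves from $X(t)$ of length less than $\rho$. Then ES of the lift, LES of $X$ and contraction near $X$ are equivalent.*

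*Proof.* Let the lift have constants $(K,\lambda)$. Choose $r<\rho$ with $K\omega(r)<\lambda$, and let $\delta<r/K$. As long as $\ell<r$, (21) gives $\|d\phi\|\le Ke^{-(\lambda-K\omega(r))(t-t_0)}$ along $\gamma$, and so $\ell(t)\le K\delta<r$. Apply (F1) and (F2). ∎

**Remark 3.** Let $X$ be bounded, and let $f(\cdot,t)$ and $\nabla f(\cdot,t)$, $t\ge0$, be uniformly bounded and equicontinuous within a fixed distance of its range. By compactness, (19) tends to zero with $\ell(\gamma)$, uniformly in $t$. Theorem 4 thus contains the converse in [1, Theorem 1], in the uniform reading called for by Remark 1.

To relate (19) to the strain, we use the Lie derivative of the connection [16],
$$H(u,v)=\nabla^2_{u,v}f+R(f,u)v.$$
The Ricci and first Bianchi identities show that $H$ is symmetric. Since $R(f,u)$ is skew, $\langle H(u,v),w\rangle+\langle H(u,w),v\rangle=2(\nabla_uS)(v,w)$. Together these give the classical formula
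$$\langle H(u,v),w\rangle=(\nabla_uS)(v,w)+(\nabla_vS)(u,w)-(\nabla_wS)(u,v).$$
In particular, $\|H\|\le3\|\nabla S\|$. Differentiating (19) in $a$ gives
$$E_t(\gamma)v=\int_0^aP_s^{-1}H(\gamma',P_sv)\,ds. \tag{22}$$

**Theorem 5.** *Let $L>0$ and $0<\rho\le\infty$. Suppose that $\|H\|\le L$ on $B_\rho(X(t))$ for all $t$, as is the case if $\|\nabla S\|\le L/3$ there. Then ES of the lift, LES of $X$ and contraction near $X$ are equivalent. If the lift has constants $(K,\lambda)$ and*
$$\delta:=d(x,X(t_0))<\min\Big\{\frac\rho K,\ \frac{2\lambda}{K^2L}\Big\}, \tag{23}$$
*then, with $\theta=K^2L\delta/(2\lambda)$, for all $t\ge t_0$,*
$$d(\phi(t;t_0,x),X(t))\le\frac{K\delta}{\theta+(1-\theta)e^{\lambda(t-t_0)}},\qquad\|d\phi(t;t_0,x)\|\le\frac{Ke^{-\lambda(t-t_0)}}{(1-\theta)^2}. \tag{24}$$

*Proof.* Put $l(s,t)=\int_0^s|q'(\sigma,t)|\,d\sigma$. While $\ell<\rho$, (22) gives $\|E(s,t)\|\le L\,l(s,t)$. Apply (20) to $v=q'$, for which $|u|=\partial_sl$, and integrate over $s\in[0,\delta]$:
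$$\ell(t)\le K\delta e^{-\lambda(t-t_0)}+\frac{KL}2\int_{t_0}^te^{-\lambda(t-\tau)}\ell(\tau)^2\,d\tau.$$
By comparison, $\ell\le z$, where $\dot z=-\lambda z+KLz^2/2$ and $z(t_0)=K\delta$. The function $z$ is the first bound in (24). Since $z\le K\delta<\rho$, (F1) shows that this bound holds for all $t\ge t_0$.

Direct integration gives $KL\int_{t_0}^\infty z\,dt=-2\log(1-\theta)$. The second bound then follows from (21), and contraction follows from (F2). ∎

**Remark 4.** For $K=1$, the system $\dot x=-\lambda x+Lx^2/2$ attains the first bound in (24), and it has a second equilibrium at $2\lambda/L$. For general $K$, the radius $2\lambda/(K^2L)$ is optimal up to a factor $22$. This is seen from the transient growth mechanism of [18]. Consider
$$\dot x_1=-2\lambda x_1+K\lambda x_2,\qquad\dot x_2=-2\lambda x_2+Lx_1^2/2.$$
Here $\|H\|=L$ and $\|\Phi(t,0)\|\le(1+K\lambda t)e^{-2\lambda t}\le Ke^{-\lambda t}$. In the variables $z_1=KLx_1/\lambda$, $z_2=K^2Lx_2/\lambda$ and $\tau=\lambda t$, the system becomes
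$$z_1'=-2z_1+z_2,\qquad z_2'=-2z_2+z_1^2/2.$$
The solution from $(0,44)$ satisfies $z_2\ge44e^{-2\tau}$ and $z_1\ge44\tau e^{-2\tau}$. At $\tau=1/2$ it lies in the forward invariant set $\{z_1\ge8,\ z_2\ge16\}$, so it does not converge to $0$.

## III. Application to Killing Systems

Consider a Killing system $\dot q=\xi(q,t)$, that is, one with $L_\xi g=0$, and a solution $q$ on $[0,\infty)$. A filter using the whole state is given in [1]. Suppose instead that only a smooth output $\eta(q,t)\in\mathbb R^p$ is measured. For a gain $k>0$, take the gradient observer
$$\dot{\hat q}=\xi(\hat q,t)-\operatorname{grad}V(\hat q,t),\qquad V(x,t)=\frac k2|\eta(x,t)-\eta(q(t),t)|^2. \tag{25}$$
Along $q$ its strain is $-k\,d\eta^*d\eta$, so the test (14) fails whenever $p<n$. Let $\Psi(t):T_{q(0)}M\to T_{q(t)}M$ be the transition operator of the lift of $\xi$, which is an isometry. Put $C(t)=d\eta_{q(t)}\Psi(t)$.

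**Theorem 6.** *Assume that $\|\nabla^j\eta\|\le m$ on $B_1(q(t))$ for $j=1,2,3$ and all $t$. Then $q$ is an LES solution of (25) if and only if there are $\alpha,T>0$ such that*
$$\int_s^{s+T}C(t)^*C(t)\,dt\ge\alpha I\qquad\text{for all }s\ge0. \tag{26}$$
*In that case, with $\lambda=k\alpha/\big(T(1+km^2T)^2\big)$, the observer converges at rate $\lambda$ from every initial error smaller than $\lambda/(12km^2)$.*

*Proof.* The strain of (25) is $-\operatorname{Hess}V$, and $\|\nabla^3V\|\le4km^2$ on $B_1(q(t))$. So Theorem 5 applies with $\rho=1$ and $L=12km^2$.

With $v=\Psi z$, the lift becomes $\dot z=-kC^*Cz$. That its ES is equivalent to (26) is classical [19]. To obtain the constants, put $J=\int_s^{s+T}|Cz|^2dt$. Then
$$|z(s)|^2-|z(s+T)|^2=2kJ,\qquad|z(t)-z(s)|\le km\sqrt{TJ}\quad(s\le t\le s+T).$$
Hence (26) gives $\sqrt\alpha\,|z(s)|\le(1+km^2T)\sqrt J$, and so $|z(s+T)|^2\le(1-2\lambda T)|z(s)|^2$.

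Since $\alpha\le m^2T$, we have $2\lambda T\le1/2$. As $|z|$ is nonincreasing, the lift has constants $(\sqrt2,\lambda)$. Finally $\lambda/(12km^2)\le1/12$, so this number is the radius in (23). ∎

For given $k,m,\alpha,T$, the rate and the radius do not depend on the manifold, its dimension or the speed of the plant.

## IV. Conclusion

Boundedness of the trajectory in the indirect method can be replaced by uniform regularity of the strain. Under Assumption 1, and in dimension at least two, the admissible moduli are exactly the Dini moduli. For uniformly Lipschitz strain the method holds on every complete manifold, with an explicit radius. We leave open whether Assumption 1 can also be removed for Dini moduli that are not Lipschitz.

## Appendix

Estimates of the following kind are due to Brocks and to Dai and Wei, see [13]. We prove the version used above.

**Lemma 2.** *Let $\gamma:[-a,a]\to M$ be a unit speed geodesic with no pair of conjugate points, along which $\operatorname{Ric}\ge-\kappa g$. Let $P_r$ be parallel transport from $\gamma(0)$ to $\gamma(r)$. Then*
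$$\|P_r^{-1}\,d(\exp_{\gamma(0)})_{r\gamma'(0)}-I\|\le C(n,\kappa,a)\sqrt r,\qquad0\le r\le a/2.$$

*Proof.* In a parallel orthonormal frame the Jacobi equation is $Z''+\mathcal RZ=0$, where $\mathcal R$ is symmetric and $\operatorname{tr}\mathcal R\ge-\kappa$. The matrix solution with $Z(-a)=0$ and $Z'(-a)=I$ is invertible on $(-a,a]$. Thus $U=Z'Z^{-1}$ is symmetric and satisfies $U'+U^2+\mathcal R=0$.

Take a smooth cutoff $0\le\zeta\le1$, supported in $(-a,a)$ and equal to $1$ on $[-a/2,a/2]$. Taking traces and integrating by parts,
$$\int\zeta^2|U|^2\le2\int\zeta\zeta'\operatorname{tr}U+2a\kappa\le\frac12\int\zeta^2|U|^2+2n\int\zeta'^2+2a\kappa.$$
By the Cauchy–Schwarz inequality, $\int_0^r\|U\|\le C\sqrt r$.

The matrix $Y=ZZ(0)^{-1}$ solves $Y'=UY$ with $Y(0)=I$, so $\|Y(r)^{\pm1}-I\|\le C\sqrt r$. Differentiation shows that
$$J(r)=Y(r)\int_0^r(Y^\top Y)^{-1}ds$$
solves the Jacobi equation with $J(0)=0$ and $J'(0)=I$. The differential of the exponential map is $J(r)/r$, and the claim follows. ∎

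The next lemma is the usual path lifting argument.

**Lemma 3.** *Let $\chi:\mathbb B_a\to M$ be smooth, with $|d\chi(v)|\ge|v|/2$ for all tangent vectors $v$. Let $D$ be an open Euclidean ball with center $z$ and radius $r$, and let $\psi:D\to M$ be smooth with $\|d\psi\|\le N$. If $\psi(z)=\chi(y)$ and $|y|+2Nr<a$, there is a unique continuous $F:D\to\mathbb B_a$ with $\chi\circ F=\psi$ and $F(z)=y$. It is smooth and $2N$-Lipschitz.*

*Proof.* The map $\chi$ is a local diffeomorphism. Lift the image under $\psi$ of a segment from $z$, starting at $y$. Any partial lift has length at most $2Nr$. It therefore stays in a compact subset of $\mathbb B_a$ and extends to the whole segment. Define $F$ by the endpoints of these lifts.

Cover a lifted segment by finitely many open sets on which $\chi$ is a diffeomorphism. This shows that $F$ is locally $\psi$ followed by a local inverse of $\chi$. Hence $F$ is smooth and $\|DF\|\le2N$. Two continuous lifts agree on an open and closed set, which gives uniqueness. ∎

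The rigidity theorem [11, Theorem 3.1], applied to the unit ball and rescaled, states the following. For $n\ge2$ and $u\in W^{1,2}(\mathbb B_r;\mathbb R^n)$, there is $O\in SO(n)$ such that
$$\|Du-O\|_{L^2(\mathbb B_r)}\le C(n)\,\|\operatorname{dist}(Du,SO(n))\|_{L^2(\mathbb B_r)}. \tag{27}$$
For $n=1$ this is trivial.

**Lemma 4.** *Let $F:\mathbb B_r\to\mathbb R^n$ be $C^1$, with the singular values of $DF$ in $[\Lambda^{-1},\Lambda]$. In the notation (8),*
$$[DF]_{r/\Lambda^2}\le C(n,\Lambda)\,[DF^\top DF]_r.$$

*Proof.* After composing $F$ with a reflection, we may assume $\det DF>0$. Let $U$ be the positive square root of the mean $(DF^\top DF)_r$. Then $\Lambda^{-1}I\le U\le\Lambda I$, and so
$$U\mathbb B_{r/\Lambda^2}\subset\mathbb B_{r/\Lambda}\subset U\mathbb B_r.$$
For $u=F\circ U^{-1}$, the polar decomposition gives
$$\operatorname{dist}(Du,SO(n))\le|Du^\top Du-I|\le\Lambda^2\,|DF^\top DF-U^2|\circ U^{-1}.$$
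Apply (27) on $\mathbb B_{r/\Lambda}$ and change variables. We obtain
$$\|DF-OU\|_{L^2(\mathbb B_{r/\Lambda^2})}\le C(n,\Lambda)\,\|DF^\top DF-U^2\|_{L^2(\mathbb B_r)},$$
which implies the claim. ∎
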